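\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}

\title{Rank-1 Frames Reach the Dimension Count:\\ Exact and Minimax Recovery of Low-Rank Matrices\\ from Quadratic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quadratic sensing, a $d\times d$ Hermitian matrix $X_0$ of rank at most $r$ is to be reconstructed from $y_k=a_k^*X_0a_k+\eta_k$, $k=1,\dots,n$, where the $a_k$ are real or complex Gaussian vectors. Such matrices have $D\asymp rd$ degrees of freedom. Existing worst-case guarantees require $n\ge CD$ and determine the error up to a constant factor. They also suggest that the rank-1 frame $\{a_ka_k^*\}$ is less robust than a full-rank random frame. We prove that the rank-1 frame loses nothing once $r\ge(\log d)^2$. If $n/D$ tends to any limit larger than $1$, a polynomial-time iteration converges geometrically to any fixed $X_0$ from noiseless data, with no assumption on its condition number. Under an arbitrary noise vector of empirical variance at most $\sigma^2$, however biased or spiky, the squared error is asymptotically at most $\frac\beta2\sigma^2\frac{D}{n-D}$, where $\beta=1$ in the real case and $\beta=2$ in the complex case. The threshold and the constant are optimal among all estimators and all random frames with the same covariance. The proof combines a cross-fitted spectral iteration, a restart that removes the dependence of an estimate on the data that produced it, and a convex step that can fail at only boundedly many scales.
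\end{abstract}

\section{Introduction}

Let $\mathbb K=\mathbb R$ or $\mathbb C$, put $\beta=1$ or $2$ accordingly, and let $\mathcal H_d$ be the real space of $d\times d$ Hermitian matrices over $\mathbb K$. We study the recovery of $X_0\in\mathcal H_d$ with $\rank X_0\le r$ from
\begin{equation}\label{model}
y_k=a_k^*X_0a_k+\eta_k,\qquad k\in[n],
\end{equation}
where the $a_k\in\mathbb K^d$ are known and $\eta\in\mathbb R^n$ is noise. For $X_0=x_0x_0^*$ this is phase retrieval. For larger $r$ it describes covariance sketching, and the learning of a two-layer network with $r$ quadratic units. Replacing $a_ka_k^*$ by a Hermitian matrix with independent entries leads to generalized phase retrieval and matrix sensing. Following Chen and Ng \cite{CN}, we call the two ensembles the \emph{rank-1 frame} and the \emph{full-rank frame}. The first takes $O(nd)$ numbers to store and the second takes $O(nd^2)$.

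The matrices of rank $r$ form a manifold of real dimension
\begin{equation}\label{dim}
D=r+\tfrac\beta2\,r(2d-r-1),
\end{equation}
so fewer than $D$ measurements cannot determine a generic $X_0$. For $n\ge Crd$, Chen and Ng bounded the Frobenius error of empirical $\ell_2$ risk minimization (ERM) over positive semi-definite (PSD) matrices of rank at most $r$ by
\begin{equation}\label{CNbounds}
O\Big(\|\eta\|_\infty\sqrt{\frac{rd}n}+\frac{\sqrt r\,|\mathbf 1^\top\eta|}{n}\Big)\ \ \text{(rank-1)},\qquad
O\Big(\|\eta\|\frac{\sqrt{rd}}n\Big)\ \ \text{(full-rank)}.
\end{equation}
Their discussion brings out two trade-offs. The cheaper frame appears to be the less robust one. Moreover, sharp measurement numbers come from algebraic arguments that give no stability, while stable recovery comes with unspecified constants.

The aim of this paper is to show that both trade-offs disappear when the rank grows. Let $r\ge(\log d)^2$ and $n/D\to\delta>1$, and let $\bar\eta$ be the mean of the entries of $\eta$. For the Gaussian rank-1 frame and any $\eps>0$, we construct a polynomial-time estimator which, given the noise level, satisfies
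\begin{equation}\label{headline}
\|\widehat X-X_0\|_F\le(1+\eps)\,\|\eta-\bar\eta\mathbf 1\|\,\sqrt{\frac{\beta D}{2n(n-D)}}
\end{equation}
with probability tending to one, for every fixed $X_0$ and $\eta$. Without noise, its iterates converge geometrically to $X_0$. We also show that no estimator does better, for this frame or for any other i.i.d.\ frame with the same covariance.

\subsection{Related Works and Our Contributions}

\subsubsection{Measurement Number}
Dimension counts for low-rank recovery and generalized phase retrieval are studied in \cite{ENP,WX}. They do not provide efficient decoders. For rank-1 frames, convex programs succeed with $Crd$ measurements \cite{CZ,CCG,KRT}. Recent work treats heavy-tailed sampling vectors \cite{HL} and nonconvex landscapes \cite{McRae}. The sharp threshold of the convex relaxation is about $3rd\approx3D$ in the real low-rank case \cite{ASH}.

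For full-rank Gaussian frames, Romanov and Gavish \cite{RG} observed that message passing with a nonconvex shrinker comes close to the dimension count, and conjectured that the count is attainable. For rank-1 frames, Maillard et al.\ \cite{MTMKZ} predicted perfect recovery at $n\approx D$ when $r$ is proportional to $d$ and $X_0$ is drawn from a known Wishart prior. See \cite{XMZK} for rigorous Bayesian asymptotics. Theorem \ref{main} attains this threshold with no prior, for every spectrum, and for all ranks between $(\log d)^2$ and $d$.

\subsubsection{Arbitrary and Heavy-tailed Noise}
The first bound in \eqref{CNbounds} deteriorates when $\eta$ is biased or has a few large entries. Chen and Ng truncated the responses to handle heavy tails. Huang, Li and Needell \cite{HLN} then obtained the optimal order for random heavy-tailed noise with Huber estimators and a sufficiently large oversampling ratio. Bound \eqref{headline} holds for every noise vector, at every fixed ratio $n/D>1$, and with the optimal constant. We also use truncation, applied to residuals.

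\subsubsection{Message Passing and Matrix Denoising}
Approximate message passing (AMP) \cite{DMM} reduces sensing with a Gaussian frame to a sequence of denoising problems. Our denoisers approximate known ones: the shrinker of Gavish and Donoho \cite{GD} when $r=o(d)$, and the rotation-invariant estimator of Bun et al.\ \cite{BABP} when $r\asymp d$. The closest work in technique is that of Nguyen, Lu and Sen \cite{NLS}, who transfer the state evolution of AMP from Gaussian to centered rank-1 frames by a leave-one-out analysis.

Two further difficulties arise here. First, when $r\ll d$, the spectrum of a $d\times d$ iterate must be controlled up to $o(r)$ eigenvalues, which is much finer than its limiting distribution. We replace the Onsager correction of AMP by nested cross-fitting (cf.\ \cite{Chern}) and use leave-one-out sequences (cf.\ \cite{MWCC}). Deleting a measurement then changes the effective noise by a rank-1 matrix plus a term of very small operator norm, and this gives the required precision.

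Second, a bounded number of iterations reduces the error only by a bounded factor, whereas an ill-conditioned matrix has arbitrarily many scales. With $n$ close to $D$, we cannot afford new data at each scale. We show that a convex step, in the spirit of recovery with partially known support \cite{VL}, handles all but boundedly many scales. At the remaining ones, a small fresh block of data allows the old data to be used again.

\subsection{Summary}
Table \ref{tab} compares the guarantees. Theorem \ref{main} gives the last row, and Theorem \ref{lower} shows that it cannot be improved.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{c|c|c|c|c}
\hline
&Frame&Estimator&Measurements&Error bound\\\hline
\cite{CZ,CCG,KRT}&rank-1&convex&$Crd$&$O(\|\eta\|/\sqrt n)$\\\hline
\cite{ASH}&rank-1&convex&$\approx3D$ (real, $r\ll d$)&noiseless\\\hline
\cite{CN}&rank-1&ERM&$Crd$&first bound in \eqref{CNbounds}\\\hline
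\cite{CN}&full-rank&ERM&$Crd$&$O(\|\eta\|\sqrt{rd}/n)$\\\hline
this paper&rank-1&polynomial time&$(1+\eps)D$, $r\ge(\log d)^2$&\eqref{headline}\\\hline
\end{tabular}
\caption{Recovery of a rank-$r$ matrix under arbitrary noise}\label{tab}
\end{table}

\subsubsection{Outline}
Section \ref{sec2} fixes notation and states the auxiliary estimates. Section \ref{sec3} constructs the estimator and proves the upper and lower bounds. Section \ref{sec4} discusses limitations. The auxiliary estimates are proved in Appendices \ref{appA} and \ref{appB}.

\section{Notations and Preliminaries}\label{sec2}

\subsection{Notations}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{nu}$, and $\ip AB=\Tr(AB)$ on $\mathcal H_d$. For vectors, $\|\cdot\|$ is the Euclidean norm. We also use
\[
\|E\|_{(r)}=\inf\{\sqrt r\|E_1\|+\|E_2\|_F:\ E=E_1+E_2\}.
\]
Let $\mathcal N(Z,\tau)$ be the number of eigenvalues of $Z$ outside $[-\tau,\tau]$. Scalar functions act on Hermitian matrices through their eigenvalues. We write $f^{[1]}(x,y)=\frac{f(x)-f(y)}{x-y}$ and $[x]_L=\max\{-L,\min\{x,L\}\}$.

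\begin{assumption}\label{ass}
We have $d\to\infty$, $(\log d)^2\le r\le d$ and $n/D\to\delta\in(1,\infty)$. The $a_k$ are independent standard Gaussian vectors in $\mathbb K^d$, with $\E a_ka_k^*=I_d$. The matrix $X_0\in\mathcal H_d$, of rank at most $r$, and the vector $\eta$ are deterministic.
\end{assumption}

Thus $n\asymp rd$ and $\log n=O(\sqrt r)$. Constants $C$ do not depend on $d$, and ``w.h.p.'' means with probability tending to one. Since $X_0$ and $\eta$ may vary arbitrarily with $d$, the failure probabilities tend to zero uniformly in them.

Put $c=\sqrt{\beta/2}$ and $A_k=c(a_ka_k^*-I_d)$. Then \eqref{model} becomes
\begin{equation}\label{centered}
cy_k=\ip{A_k}{X_0}+b_0+e_k,\qquad b_0=c(\Tr X_0+\bar\eta),\quad e_k=c(\eta_k-\bar\eta).
\end{equation}
The matrix $A_k$ is centered, $\E\ip{A_k}H^2=\|H\|_F^2$, and $\ip{A_k}H$ has sub-exponential norm at most $C\|H\|_F$. In particular $\|\E wA_k\|_F\le\|w\|_{L_2}$ for any real random variable $w$. If $B\in\mathbb C^{d\times d}$ is independent of $a_k$, the Hanson--Wright inequality \cite{Ver} gives
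\begin{equation}\label{HW}
|a_k^*Ba_k-\Tr B|\le C\big(\|B\|_F\sqrt{\log n}+\|B\|\log n\big)
\end{equation}
with probability at least $1-n^{-5}$.

\subsection{Weighted sums of the frame}
The next four lemmas are proved in Appendix \ref{appA}.

\begin{lem}\label{indep}
Let $(a_k,w_k)$ be at most $n$ independent pairs with $w_k$ real, and let $M=n^{-1}\sum_k(w_kA_k-\E w_kA_k)$.

{\rm(a)} If $|w_k|\le L$ and $n^{-1}\sum_k\|w_k\|_{L_4}^2\le\nu^2$, then $\|M\|\le C(\nu/\sqrt r+L/r)$ with probability at least $1-e^{-d}$.

{\rm(b)} If $\|w_k\|_{\psi_1}\le\nu$, then $\|M\|\le C\nu/\sqrt r$ and $n^{-1}\sum_kw_k^2\le C\nu^2$ with probability at least $1-n^{-5}$.
\end{lem}

\begin{lem}\label{unif}
Let $M(w)=n^{-1}\sum_kw_kA_k$. For each $\eps>0$ there are $C_\eps,\theta_\eps>0$ such that w.h.p., simultaneously for all $w\in[-1,1]^n$:

{\rm(a)} $\|M(w)\|_{(r)}\le C$, and $\|M(w)\|_{(r)}\le\eps$ if $\|w\|_1\le\theta_\eps n$;

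{\rm(b)} $M(w)=E_1+E_2$ with $\|E_1\|\le2c\sqrt d\,\|w\|/n+\eps/\sqrt r$ and $\|E_2\|_F\le C_\eps$.
\end{lem}

Taking signs as weights in (a), we get w.h.p.
\begin{equation}\label{ell1}
\frac1n\sum_{k=1}^n|\ip{A_k}H|\le C\big(\|H\|_F+r^{-1/2}\|H\|_{nu}\big)\qquad\text{for all }H\in\mathcal H_d.
\end{equation}

\begin{lem}\label{tangent}
Let $\delta_1=(1+\delta)/2$, let $I_0$ consist of the first $\lceil\delta_1D\rceil$ indices, and let $Q$ be a fixed orthogonal projection of rank $d-r$. There is $C_0=C_0(\delta)$ such that w.h.p., for all $H\in\mathcal H_d$ and $b\in\mathbb R$,
\[
\|H\|_F\le C_0\Big(\frac1{|I_0|}\sum_{k\in I_0}|\ip{A_k}H+b|+r^{-1/2}\|QHQ\|_{nu}\Big).
\]
\end{lem}

\begin{lem}\label{clip}
The matrix $m(e,\Delta)=\E\big([e+\ip{A_1}\Delta]_LA_1\big)$ has Frobenius norm at most $L$ and is $1$-Lipschitz in $\Delta$. Moreover,
$\|m(e,\Delta)-\Delta\|_F\le C\|\Delta\|_F(|e|+\|\Delta\|_F)/L$.
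\end{lem}

\subsection{Spectral denoising}
We use two elementary facts. Weyl's inequalities give
\begin{equation}\label{weyl}
\mathcal N(Z+E,\tau)\le\mathcal N(Z,\tau)+\rank E,\qquad
\mathcal N(Z+E,\tau+\eps)\le\mathcal N(Z,\tau)+\eps^{-2}\|E\|_F^2.
\end{equation}
Next, let $f$ be $\Lambda$-Lipschitz and $E=Z-Z'$. Between the eigenbases of $Z$ and $Z'$, the entries of $f(Z)-f(Z')$ are those of $E$ multiplied by $f^{[1]}(\lambda_i,\lambda_j')$. Hence $\|f(Z)-f(Z')\|_F\le\Lambda\|E\|_F$. If also $f=0$ on $[-\tau,\tau]$, then
\begin{equation}\label{doi}
\|f(Z)-f(Z')\|_F\le\Lambda\big(\|\Pi E\|_F+\|E\Pi'\|_F\big),
\end{equation}
where $\Pi,\Pi'$ are the spectral projections of $Z,Z'$ for the complement of $[-\tau,\tau]$.

A \emph{rule} is a function $\varphi(s,x)=x-h(s,x)$, where $h$ is a compactly supported $C^1$ spline on a rectangular grid, with rational knots and coefficients. There are countably many rules. The following definition isolates the properties of the noise that a rule needs.

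\begin{definition}\label{semi}
A sequence of random pairs $(W,s)\in\mathcal H_d\times[0,\infty)$ is \emph{semicircular} if $\|W\|+s\le C$ w.h.p.\ and the following conditions hold.

{\rm(S1)} Fix $z$ with $\mathrm{Im}\,z>0$ and let $q\in\{r,d\}$. For all deterministic $X\in\mathcal H_d$ and $B\in\mathbb C^{d\times d}$ with $\|B\|\le C$ and $\rank B\le q$, the resolvent $R=(z-X-W)^{-1}$ satisfies
\[
\Tr(WRB)=s^2\,(d^{-1}\Tr R)\,\Tr(RB)+o_P(q).
\]

{\rm(S2)} If $r/d\to0$, then $\mathcal N(W,2s+\eps)=o_P(r)$ for every $\eps>0$.
\end{definition}

With $X=0$ and $B=I_d$, (S1) is the equation $zg-1=s^2g^2+o_P(1)$ for $g=d^{-1}\Tr R$. Thus the spectral distribution of $W$ approaches the semicircle law on $[-2s,2s]$. The next lemma is proved in Appendix \ref{appB}.

\begin{lem}\label{denoise}
Let $X\in\mathcal H_d$ be deterministic with $\rank X\le r$. Suppose that $r/d\to\kappa$ and that the spectral distribution of $X$ converges vaguely. For any $\bar s,\eps>0$ there is a rule $\varphi$ such that every semicircular pair with $s\le\bar s$ w.h.p.\ satisfies
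\[
r^{-1}\|\varphi(s,X+W)-X\|_F^2\le(2-\kappa)s^2+\eps+o_P(1).
\]
If $\kappa=0$, then in addition there is $\eps_0>0$ such that $\varphi(s,x)=0$ whenever $0\le s\le\bar s$ and $|x|\le2s+4\eps_0$.
\end{lem}

No bound on $\|X\|$ is assumed. The factor $2-\kappa$ is the limit of $D/(c^2rd)$.

\section{Main Results}\label{sec3}

\begin{theorem}\label{main}
Fix $\delta>1$ and $\eps>0$. There is a deterministic algorithm with the following properties under Assumption \ref{ass}. Its input consists of $(a_k,y_k)_{k\in[n]}$, the rank bound $r$, a positive number $R_0\ge\|X_0\|_F$, and a number $\sigma\ge\|\eta-\bar\eta\mathbf 1\|/\sqrt n$.

{\rm(a)} If $\sigma=0$, it produces $X_1,X_2,\dots$, each in time polynomial in $d$. W.h.p., $\|X_j-X_0\|_F\le2^{-j}R_0$ for all $j\ge1$.

{\rm(b)} If $\sigma>0$, it stops in time polynomial in $d$ and $\log(2+R_0/\sigma)$. W.h.p., its output satisfies
\[
\|\widehat X-X_0\|_F^2\le(1+\eps)\,\frac\beta2\,\frac{D}{n-D}\,\sigma^2 .
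\]
\end{theorem}

Time is counted in real arithmetic operations and eigendecompositions. We first reduce the theorem to a refinement procedure and then analyse that procedure.

\subsection{The Refinement Procedure}\label{sec:refine}

A refinement receives a \emph{pilot} $\widetilde X$, a radius $\rho$, and disjoint index sets $I,F,F'$. The set $I$ contains almost all of the data, and $F,F'$ are small unused blocks. Dividing $y$ and $\widetilde X$ by $\rho$, we describe the case $\rho=1$.

A \emph{program} consists of integers $K>T\ge1$, rationals $L>0$, $\lambda>0$ and $p$, and a rule $\varphi$. It is run as follows.

\smallskip\noindent\textbf{Intercept.} Let $\tilde b$ be the average of $cy_k-\ip{A_k}{\widetilde X}$ over $F$. Put $b=\lfloor\tilde b\rfloor+p$ and $z_k(X)=cy_k-b-\ip{A_k}X$.

\smallskip\noindent\textbf{Restart.} Obtain $\Xin$ by soft-thresholding, at level $\lambda/\sqrt r$, the eigenvalues of
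\begin{equation}\label{restart}
\widetilde X+\frac1{|F|}\sum_{k\in F}[z_k(\widetilde X)]_{r^{1/8}}A_k .
\end{equation}

\noindent\textbf{Cross-fitting.} Take disjoint folds $I_1,\dots,I_K\subset I$ of size $\lfloor|I|/K\rfloor$. For $S\subset[K]$, let $I_S=\bigcup_{j\in S}I_j$ and $n_S=|I_S|$. Put $X_S=\Xin$ if $|S|=K-T$. For larger $S$, and for $k\in I_j$ with $j\in S$, put $w_k=[z_k(X_{S\setminus j})]_L$. Then define
\begin{equation}\label{iter}
\begin{gathered}
Z_S=\frac{\sqrt r}{n_S}\sum_{j\in S}\sum_{k\in I_j}\big(X_{S\setminus j}+w_kA_k\big),\qquad
s_S^2=\frac{c^2rd}{n_S^2}\sum_{k\in I_S}w_k^2,\\
X_S=r^{-1/2}\varphi(s_S,Z_S).
\end{gathered}
\end{equation}
The program's candidate is the projection of $X_{[K]}$ onto the ball $\|X-\widetilde X\|_F\le1$.

\smallskip\noindent\textbf{Selection.} Fix an enumeration of all programs, and let the size of a program be $2^K$ plus its description length. Run the longest initial segment of total size at most $d$. Return the candidate minimizing $\sum_{k\in F'}(cy_k-\tilde b-\ip{A_k}X)^2$.

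\smallskip
This takes polynomial time, and every fixed program is run for all large $d$.

\begin{theorem}\label{refine}
Under Assumption \ref{ass}, let $|I|/D\to\delta'>1$ and $|F|=|F'|=\lfloor\gamma n\rfloor$ for a fixed $\gamma>0$. Let $\rho$ and $v\le\rho^2$ be deterministic, with $\sum_{k\in[n]}e_k^2\le v|I|$. Suppose that $\|\widetilde X-X_0\|_F\le\rho$ and that $(a_k)_{k\in F\cup F'}$ is independent of $(\widetilde X,(a_k)_{k\in I})$. Then the output of the refinement satisfies
\[
\|\widehat X-X_0\|_F^2\le\frac{v}{\delta'-1}+o_P(\rho^2).
\]
\end{theorem}

The pilot may depend arbitrarily on the data in $I$, and $\|X_0\|/\rho$ may be arbitrarily large. The proof is in Sections \ref{sec:forget} and \ref{sec:cross}.

\subsection{Recovery across All Scales}

\noindent{\it Proof of Theorem \ref{main}.}
Take $\delta_1,I_0,C_0$ from Lemma \ref{tangent}, with $Q$ chosen so that $QX_0=0$. Put
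\[
\theta=\min\Big\{\frac1{20C_0},\frac{\sqrt{\delta_1-1}}2,\frac12\Big\},\qquad
J_0=1+\Big\lceil\frac{36}{\theta^2}\Big(1+\log_2\frac{36}{\theta^2}\Big)\Big\rceil .
\]
Choose $\gamma>0$ so small that $\delta'=(1-2J_0\gamma)\delta$ satisfies
\begin{equation}\label{gamma}
\delta'>\delta_1,\qquad \frac{\delta}{\delta'(\delta'-1)}<\frac{1+\eps}{\delta-1}.
\end{equation}
Reserve $J_0$ pairs of blocks of size $\lfloor\gamma n\rfloor$ outside $I_0$, and let $I$ be the rest of the indices. We use $v=c^2\sigma^2n/|I|$, which is at most $2\sigma^2$ for large $d$.

\smallskip\noindent\emph{The algorithm.} Start with $\widetilde X=0$ and $\rho=\max\{R_0,2\sigma/\theta\}$. While $\theta\rho\ge2\sigma$, proceed as follows. Let $\widetilde P$ be the spectral projection of $\widetilde X$ for eigenvalues of modulus greater than $\rho/(\theta\sqrt r)$, and let $\widetilde Q=I_d-\widetilde P$. Consider the convex constraints
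\begin{equation}\label{convex}
\|X-\widetilde X\|_F\le\rho,\quad
\|\widetilde QX\widetilde Q\|_{nu}\le\theta\rho\sqrt r,\quad
\min_b\frac1{|I_0|}\sum_{k\in I_0}|cy_k-\ip{A_k}X-b|\le\theta\rho .
\end{equation}
In polynomial time, the ellipsoid method either finds a point satisfying \eqref{convex} with the right sides doubled, or certifies that \eqref{convex} is infeasible. In the first case, replace $\widetilde X$ by that point. In the second, replace it by the output of a refinement that uses $I$ and the next reserved pair of blocks. Then halve $\rho$. If the loop ends, run one more refinement and return its output. The algorithm aborts if the reserved blocks run out.

We show that w.h.p.\ the bound $\|\widetilde X-X_0\|_F\le\rho$ is preserved. Assume it holds at some step of the loop. Note that $|I_0|^{-1}\sum_{k\in I_0}|e_k|\le2\sigma\le\theta\rho$.

\smallskip\noindent\emph{A point found by the convex step is accurate.} We have $\|Q\widetilde X\|_F\le\rho$, and hence $\|Q\widetilde P\|_F\le\theta\sqrt r$. With $E=X-\widetilde X$, write
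\[
X=\widetilde QX\widetilde Q+\widetilde P\widetilde X+\widetilde PE+\widetilde QE\widetilde P .
\]
The inequality $\|UV\|_{nu}\le\|U\|_F\|V\|_F$ gives $\|QXQ\|_{nu}\le(2+1+2+2)\theta\rho\sqrt r$. Lemma \ref{tangent}, applied to $(X-X_0,b-b_0)$, now yields $\|X-X_0\|_F\le10C_0\theta\rho\le\rho/2$.

\smallskip\noindent\emph{The convex step rarely fails.} Call $\rho$ \emph{exceptional} if more than $\theta^2r/36$ eigenvalues of $X_0$ have modulus in $[\theta/3,12/\theta]\cdot\rho/\sqrt r$. An eigenvalue lies in this window for at most $1+\log_2(36/\theta^2)$ of our radii. So the exceptional radii form a deterministic set of size at most $J_0-1$.

At any other radius, $X_0$ is feasible. Indeed, in terms of its eigenpairs,
\[
\|\widetilde QX_0\widetilde Q\|_{nu}\le\sum_i|\lambda_i|\,\|\widetilde Qu_i\|^2 .
\]
The eigenvalues below the window contribute at most $\theta\rho\sqrt r/3$, and so do those inside it. Above the window, $\widetilde Q(\lambda_i-\widetilde X)u_i=\widetilde Q(X_0-\widetilde X)u_i$ gives $\|\widetilde Qu_i\|\le2\|(X_0-\widetilde X)u_i\|/|\lambda_i|$. These eigenvalues contribute at most $4\rho^2\cdot\theta\sqrt r/(12\rho)=\theta\rho\sqrt r/3$.

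\smallskip\noindent\emph{The refinements succeed.} Fix $j\le J_0$ and a radius $\rho$ that is exceptional or final. If the $j$th refinement is called at this radius with a pilot within $\rho$ of $X_0$, take that pilot; otherwise take $X_0$. The resulting matrix depends only on $I$ and on earlier blocks. Theorem \ref{refine} therefore applies to each of these at most $J_0^2$ choices.

Inside the loop, the squared error is at most $\theta^2\rho^2/(2(\delta'-1))+o_P(\rho^2)$, which is below $\rho^2/4$ w.h.p. This preserves the bound and proves (a). If $\sigma>0$, the final radius satisfies $\sigma\le\theta\rho<2\sigma$. Theorem \ref{refine} and \eqref{gamma} then give (b).\hfill$\square$

\subsection{Forgetting the Pilot}\label{sec:forget}

From now on we work under the hypotheses of Theorem \ref{refine}, with $\rho=1$. We first treat a deterministic intercept $b$ with $|b-b_0|\le1$. Put $e_k'=e_k+b_0-b$, so that $z_k(X)=e_k'+\ip{A_k}{X_0-X}$.

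\begin{pro}\label{forget}
There are constants $\lambda,C_1$, independent of $b$, with the following property. For each $\vartheta\in(0,1)$, an enlarged probability space carries matrices $\Xin^1,\dots,\Xin^J$, with $J=J(\vartheta)$, which are independent of $(a_k)_{k\in I}$ and satisfy w.h.p.
\[
\max_i\|\Xin^i-X_0\|_F\le C_1,\qquad \min_i\|\Xin-\Xin^i\|_F\le C_1\vartheta .
\]
W.h.p., $\Xin$ and all the $\Xin^i$ have rank at most $2r$.
\end{pro}

\noindent{\it Proof.}
Condition on $\widetilde X$ and $(a_k)_{k\in I}$, and put $\Delta=X_0-\widetilde X$. Replace the eigenvalues of $\Delta$ of modulus below $\vartheta/\sqrt d$ by zero. Round the other moduli down to powers of $1+\vartheta$. The resulting $\Delta'$ satisfies $\|\Delta-\Delta'\|_F\le2\vartheta$ and has $\ell\le C_\vartheta\log d$ eigenspaces.

For $k\in F$, form $a_k'$ by keeping the direction of the component of $a_k$ in each eigenspace and resampling its length independently. Then $a_k'$ is standard Gaussian. It is independent of $\ip{A_k}{\Delta'}$, which depends only on the old lengths. Let $A_k'$ be the corresponding centered matrix. Gaussian concentration of the lengths gives $\E\|a_k-a_k'\|^4\le C\ell^2$, and hence
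\begin{equation}\label{resample}
\E\|A_k-A_k'\|_F^2\le Cd\ell .
\end{equation}

Write $\ip{A_k}{\Delta'}=g(U_k)$, where $g$ is the quantile function and $U_k$ is uniform on $(0,1)$ and independent of $a_k'$. The conditional law of $(a_k',U_k)_{k\in F}$ does not depend on the conditioning. Thus these variables are independent of $(a_k)_{k\in I}$.

We have $\|g\|_{L_8}\le C$. By Helly's theorem, the nondecreasing functions with this bound have a finite $\vartheta$-net $g_1,\dots,g_J$ in $L_4$. Define
\[
w_k^i=[e_k'+g_i(U_k)]_{r^{1/8}},\qquad W^i=\frac1{|F|}\sum_{k\in F}w_k^iA_k',
\]
and let $\Xin^i$ be the soft-thresholding of $X_0+W^i$. By Lemma \ref{indep}(a), $\max_i\|W^i\|\le C/\sqrt r$ w.h.p.

Choose $i$ with $\|g-g_i\|_{L_4}\le\vartheta$, and let $w_k$ be the weights in \eqref{restart}. Since $\E w_k^iA_k'=0$, the matrix \eqref{restart} equals $X_0+W^i+E_1+E_2+E_3$, where
\begin{gather*}
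E_1=\frac1{|F|}\sum_k(1-\E)(w_k-w_k^i)A_k,\qquad
E_2=\frac1{|F|}\sum_k(1-\E)\,w_k^i(A_k-A_k'),\\
E_3=\frac1{|F|}\sum_k\E w_kA_k-\Delta .
\end{gather*}
Here $(1-\E)Y=Y-\E Y$. As $\|w_k-w_k^i\|_{L_4}\le C\vartheta$, Lemma \ref{indep}(a) gives $\|E_1\|\le C\vartheta/\sqrt r$ w.h.p. By independence and \eqref{resample}, $\E\|E_2\|_F^2\le Cr^{1/4}d\ell/n\to0$. Lemma \ref{clip} gives $\|E_3\|_F\le Cr^{-1/8}$.

Take $\lambda$, independent of $\vartheta$, so that $\max_i\|W^i\|+\|E_1\|\le\lambda/(2\sqrt r)$ w.h.p. The rank bounds follow from \eqref{weyl}. Soft-thresholding is $1$-Lipschitz and moves $X_0$ by at most $\lambda$ in Frobenius norm. By \eqref{doi},
\[
\|\Xin^i-X_0\|_F\le\lambda+2\sqrt r\|W^i\|,\qquad
\|\Xin-\Xin^i\|_F\le2\sqrt r\|E_1\|+\|E_2+E_3\|_F ,
\]
the first for all $i$ and the second for the chosen $i$.\hfill$\square$

\subsection{The Cross-fitted Iteration}\label{sec:cross}

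It suffices to prove Theorem \ref{refine} along subsequences on which $r/d\to\kappa$ and the spectral distribution of $\sqrt rX_0$ converges vaguely. We assume both.

\begin{pro}\label{cross}
For each sufficiently small $\eps>0$ there are $K,T,L,\varphi$ and $\vartheta_0>0$ with the following property. Let $|b-b_0|\le\eps$, and let $X^\circ$ be deterministic with $\rank X^\circ\le2r$ and $\|X^\circ-X_0\|_F\le C_1$. Then w.h.p., simultaneously for all starting points of rank at most $2r$ within Frobenius distance $\vartheta_0$ of $X^\circ$, iteration \eqref{iter} satisfies
\[
\|X_{[K]}-X_0\|_F^2\le\frac v{\delta'-1}+C_2\eps ,
\]
where $C_2$ does not depend on $\eps$.
\end{pro}

\noindent{\it Proof.}
Take $\eps\le1/2$ such that $\delta''=(1-\eps)\delta'\ge(1+\delta')/2$. Define
\[
V_0=C_1^2,\qquad V_{t+1}=(v+V_t)/\delta''+10\eps .
\]
These numbers have a bound $\bar V$ independent of $t$, $d$ and $\eps$. Choose $T$ so that $V_T\le v/(\delta'-1)+C\eps$, with $C$ independent of $\eps$, and choose $K\ge T/\eps$. Take $\varphi$ from Lemma \ref{denoise} for $X=\sqrt rX_0$ and $\bar s=1+\sqrt{\bar V+5}$. Let $\Lambda$ be its Lipschitz constant. Finally, take $L$ large compared with $\Lambda/\eps$, as required in Step 5. Unless stated otherwise, constants may now depend on all these choices.

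In Steps 1--5 the iteration starts from $X^\circ$. Then $\Delta_S=X_0-X_S$ depends only on the folds in $S$. For each $k$, define a \emph{deleted run} by replacing the $k$th summand $X_{S\setminus j}+w_kA_k$ in every $Z_S$ by $X_0$, and $w_k$ in every $s_S$ by $0$. Its quantities carry the superscript $(k)$. They are independent of $a_k$, and $X_S^{(k)}$ still depends only on the folds in $S$. We prove by induction on $t=|S|-(K-T)$ that w.h.p.
\begin{equation}\label{IH}
\|\Delta_S\|_F^2\le V_t,\qquad \max_k\|X_S-X_S^{(k)}\|_F\le Cn^{-1/2}.
\end{equation}
The case $t=0$ is immediate. Assume \eqref{IH} at level $t$, fix $S$ at level $t+1$, and write $Z=Z_S$ and $s=s_S$.

\smallskip\noindent\emph{Step 1: the effective noise.}
For $k\in I_j$ with $j\in S$, put
\[
m_k=m(e_k',\Delta_{S\setminus j}),\qquad
\xi_k=\frac{\sqrt r}{n_S}(w_kA_k-m_k),\qquad
t_k=\frac{c\sqrt r\,w_k}{n_S},
\]
and put $t_k=0$ for $k\notin I_S$. Given the other folds, the $\xi_k$ of one fold are independent and centered. We have
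\begin{equation}\label{decomp}
Z=\sqrt rX_0+W+\sqrt r\,\Xi,\qquad W=\sum_k\xi_k,\qquad
\Xi=\frac1{n_S}\sum_{j\in S}\sum_{k\in I_j}(m_k-\Delta_{S\setminus j}).
\end{equation}
Lemma \ref{indep}(a), applied to each fold, gives $\|W\|\le C$ w.h.p. Lemma \ref{clip} gives $\|\Xi\|_F\le C_3/L$ w.h.p., where $C_3$ depends only on $\bar V$. Also
\begin{equation}\label{tk}
|t_k|\le\frac{C}{d\sqrt r},\quad \sum_k|t_k|\le C\sqrt r,\quad d\sum_kt_k^2=s^2,\quad
\|\xi_k-t_ka_ka_k^*\|\le\frac{C\sqrt r}n .
\end{equation}
Since $n_S\ge(1-\eps)|I|$, the mean of $(e_k')^2$ over $I_S$ is at most $v+6\eps$. Chebyshev's inequality in each fold gives w.h.p.
\begin{equation}\label{energy}
\frac1{n_S}\sum_kw_k^2\le v+V_t+7\eps .
\end{equation}
In particular, $s\le\bar s-1$.

For fixed $\eps'>0$, Lemma \ref{unif}(b) writes $\sqrt r\,n_S^{-1}\sum_kw_kA_k$ as a matrix of operator norm at most $2s+\eps'/2$ plus one of Frobenius norm at most $C\sqrt r$. Apart from $\sqrt rX_0$, the other terms in $Z$ and $W$ have Frobenius norm at most $C\sqrt r$. Thus \eqref{weyl} gives
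\begin{equation}\label{few}
\mathcal N(Z,2s+\eps')+\mathcal N(W,2s+\eps')\le Cr .
\end{equation}
Lemma \ref{unif} is uniform in the weights. Hence \eqref{few} holds on one event for all runs, deleted or not and from any starting point, whose errors at the preceding level are at most $\sqrt{\bar V}+1$.

Let $(s',Z')$ come from another such run, with $|s-s'|$ sufficiently small, and put $E=Z-Z'$. If $\kappa=0$, let $\Pi,\Pi'$ be the spectral projections of $Z,Z'$ for moduli greater than $2s'+3\eps_0$. If $\kappa>0$, let $\Pi=\Pi'=I_d$. In both cases their ranks are at most $Cr$, and \eqref{doi} gives
\begin{equation}\label{perturb}
\|\varphi(s,Z)-\varphi(s',Z')\|_F\le C\big(\|\Pi E\|_F+\|E\Pi'\|_F+\sqrt r\,|s-s'|\big).
\end{equation}

\smallskip\noindent\emph{Step 2: deleting one measurement.}
For $l\in I_j\setminus\{k\}$,
\[
|w_l-w_l^{(k)}|\le\big|\ip{A_l}{X_{S\setminus j}-X^{(k)}_{S\setminus j}}\big|,
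\]
and the second matrix in the inner product is independent of fold $j$. Apply Lemma \ref{indep}(b) conditionally in each fold, use \eqref{IH} and \eqref{tk}, and take a union bound over $k$. W.h.p., for all $k$,
\begin{equation}\label{loo}
W-W^{(k)}=t_ka_ka_k^*+\zeta_k,\qquad \|\zeta_k\|+|s-s^{(k)}|+\|\Xi-\Xi^{(k)}\|_F\le Cn^{-1/2}.
\end{equation}
The bound for $\Xi$ comes from the Lipschitz property in Lemma \ref{clip}. W.h.p.\ all $\|a_k\|^2\le2d$, so
\begin{equation}\label{looF}
\max_k\|W-W^{(k)}\|_F\le Cr^{-1/2}.
\end{equation}

Use \eqref{perturb} with $(s',Z')=(s^{(k)},Z^{(k)})$. We claim that $\|\Pi a_k\|+\|\Pi'a_k\|\le C\sqrt r$. This is clear if $\kappa>0$. If $\kappa=0$, let $\Pi''\succeq\Pi'$ be the spectral projection of $Z'$ for moduli greater than $2s'+2\eps_0$. It is independent of $a_k$ and has rank at most $Cr$, so $\|\Pi''a_k\|\le C\sqrt r$ by \eqref{HW}. The Davis--Kahan bound $\|\Pi(I_d-\Pi'')\|\le\|\Pi E\|/\eps_0$ gives
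\[
\|\Pi a_k\|\le\|\Pi''a_k\|+C\sqrt d\,\big(|t_k|\sqrt d\,\|\Pi a_k\|+d^{-1/2}\big).
\]
Since $|t_k|d\to0$, the claim follows.

The right side of \eqref{perturb} is therefore at most $C(|t_k|\sqrt{rd}+\sqrt{r/n})\le Cd^{-1/2}$. Dividing by $\sqrt r$ proves the second part of \eqref{IH}.

\smallskip\noindent\emph{Step 3: verification of {\rm(S1)}.}
Let $G(\cdot)$ be a deterministic matrix-valued map that is $C$-Lipschitz in Frobenius norm and bounded by $C$ in operator norm. Write $G=G(W)$ and $G_k=G(W^{(k)})$, and let $q\in\{r,d\}$. On the event that all these matrices have rank at most $Cq$, we claim that
\begin{equation}\label{master}
\Tr(WG)=\sum_kt_k\,a_k^*(G-G_k)a_k+o_P(q).
\end{equation}

By \eqref{looF}, $\|G-G_k\|_{nu}\le C\sqrt{q/r}$. By \eqref{tk}, replacing $\xi_k$ by $t_ka_ka_k^*$ in $\sum_k\Tr(\xi_k(G-G_k))$ therefore costs $O(\sqrt q)$. It remains to bound $\sum_k\Tr(\xi_kG_k)$.

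Project $G_k$ onto a Frobenius ball of radius $C\sqrt q$, large enough that it is unchanged on our event. Call the result $\bar G_k$. By \eqref{looF}, $\E\|\bar G_k-\bar G_l\|_F^2=o(q)$ uniformly in $k,l$. Let $\E_l$ denote integration over $a_l$, and put $u_k=\Tr(\xi_k\bar G_k)$. Then $\E_ku_k=0$. For $H$ not depending on $a_k$, we have $\E_k|\Tr(\xi_kH)|^2\le Crn^{-2}\|H\|_F^2$.

If $k\ne l$ belong to the same fold, $\xi_k$ does not depend on $a_l$. Consequently
\[
|\E u_k\overline{u_l}|=\big|\E\big[\Tr\big(\xi_k(\bar G_k-\E_l\bar G_k)\big)\overline{u_l}\big]\big|
\le\frac{Cr\sqrt q}{n^2}\big(\E\|\bar G_k-\bar G_l\|_F^2\big)^{1/2}=o\Big(\frac{rq}{n^2}\Big).
\]
Here we used that $\E_l$ is an orthogonal projection in $L_2$ that fixes $\bar G_l$. The sum of the $u_k$ over each fold thus has second moment $o(rq)=o(q^2)$. This proves \eqref{master}.

Now take $G=RB$ and $G_k=R_kB$, where $R_k=(z-X-W^{(k)})^{-1}$. By \eqref{loo},
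\[
a_k^*(R-R_k)Ba_k=t_k(a_k^*Ra_k)(a_k^*R_kBa_k)+a_k^*R\zeta_kR_kBa_k .
\]
By \eqref{HW} and \eqref{looF}, w.h.p.\ and uniformly in $k$,
\[
a_k^*Ra_k=\Tr R+o(d),\qquad a_k^*R_kBa_k=\Tr(RB)+o(q),\qquad \|Ba_k\|\le C\sqrt q .
\]
The terms containing $\zeta_k$ contribute at most $C\sum_k|t_k|\sqrt{dq/n}=O(\sqrt q)$ to \eqref{master}. Since $d\sum_kt_k^2=s^2$, (S1) follows.

\smallskip\noindent\emph{Step 4: verification of {\rm(S2)}.}
Assume $\kappa=0$. Fix $\tau,\eps'>0$, put $\tau'=\tau-\eps'$, and work on the event $2s\le\tau-2\eps'$. Let $f$ be smooth and compactly supported in $(\tau,\infty)$, with $0\le f\le1$. We show that $\Tr f^2(W)=o_P(r)$ on this event. Using finitely many $\tau$, and the same argument for $-W$, then gives (S2).

By \eqref{few} and \eqref{looF}, $W$ and all $W^{(k)}$ have at most $Cr$ eigenvalues above $\tau'$. Fix $k$. Let $P_i,P_j'$ be the spectral projections of $W,W^{(k)}$, with eigenvalues $\lambda_i,\lambda_j'$. Then
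\[
f(W)-f(W^{(k)})=\mathcal T(W-W^{(k)}),\qquad \mathcal T(E)=\sum_{i,j}f^{[1]}(\lambda_i,\lambda_j')P_iEP_j' .
\]
We have $\|\mathcal T(E)\|\le C\|E\|$, because $f^{[1]}(x,y)=\int_0^1f'(ux+(1-u)y)\,du$ and $f'$ has an integrable Fourier transform. Also
\[
\mathcal T(a_ka_k^*)a_k=\chi(W)a_k,\qquad \chi(x)=\sum_jf^{[1]}(x,\lambda_j')\|P_j'a_k\|^2 .
\]
By \eqref{HW}, the terms with $\lambda_j'>\tau'$ contribute $O(r)$ to $\chi$. Thus $\chi(x)=d\,g_k(x)f(x)+O(r)$ uniformly in $x$, where
\[
g_k(x)=\frac1d\sum_{\lambda_j'\le\tau'}\frac{\|P_j'a_k\|^2}{\max\{x,\tau\}-\lambda_j'},\qquad 0\le g_k\le g_k(\tau)\le C .
\]
By \eqref{HW}, \eqref{looF} and the semicircle law from (S1), uniformly in $k$,
\begin{equation}\label{edge}
s^2g_k(\tau)\le\tfrac12\big(\tau-\sqrt{\tau^2-4s^2}\big)+o_P(1)\le s+o_P(1).
\end{equation}

Put $x_k=f(W)a_k$ and $x_k'=f(W^{(k)})a_k$. By \eqref{loo},
\[
x_k-x_k'=t_kd\,g_k(W)x_k+\omega_k,\qquad
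\|\omega_k\|\le C\big(|t_k|r\sqrt d+\sqrt{d/n}\big)\le C\big(\sqrt{r/d}+r^{-1/2}\big)\to0 .
\]
Since $\|x_k'\|\le C\sqrt r$, we obtain $\|x_k\|\le C\sqrt r$ and $\|x_k-x_k'\|\le C$. Therefore
\[
t_k\big(\|x_k\|^2-\|x_k'\|^2\big)\le2t_k^2d\,g_k(\tau)\|x_k\|^2+o(|t_k|\sqrt r).
\]
Moreover, $\|x_k\|^2=\Tr f^2(W)+o(r)$ by \eqref{HW} and \eqref{looF}. Sum over $k$ and use \eqref{master} with $G=f^2(W)$, together with \eqref{tk} and \eqref{edge}. This gives
\[
\tau\Tr f^2(W)\le\Tr\big(Wf^2(W)\big)\le2s\Tr f^2(W)+o_P(r).
\]
As $\tau-2s\ge2\eps'$, the claim follows.

\smallskip\noindent\emph{Step 5: contraction.}
The pair $(W,s)$ is semicircular. By \eqref{decomp} and Lemma \ref{denoise},
\[
\|\Delta_S\|_F\le\big((2-\kappa)s^2+\eps\big)^{1/2}+\Lambda C_3/L+o_P(1).
\]
Neither $\Lambda$ nor $C_3$ depends on $L$. For our large $L$, we thus have $\|\Delta_S\|_F^2\le(2-\kappa)s^2+2\eps$ w.h.p. Finally,
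\[
(2-\kappa)s^2=(1+o(1))\,\frac D{n_S}\cdot\frac1{n_S}\sum_kw_k^2 .
\]
Now \eqref{energy} gives $\|\Delta_S\|_F^2\le V_{t+1}$, which completes the induction.

\smallskip\noindent\emph{Step 6: nearby starting points.}
Consider a second run whose starting point may depend on all the data. Suppose that at level $t$ the estimates of both runs have rank at most $Cr$ and differ by at most $\vartheta\le1$ in Frobenius norm. By \eqref{ell1}, the weights at the next level satisfy $\|w-w'\|_1\le C\vartheta n$. They also satisfy $\|w-w'\|_\infty\le2L$.

Hence $|s-s'|\le C\sqrt\vartheta$. By Lemma \ref{unif}(a), $r^{-1/2}\|Z-Z'\|_{(r)}$ is smaller than any prescribed constant once $\vartheta$ is small. By \eqref{few} and \eqref{perturb}, the new estimates again have rank at most $Cr$, and they differ by at most
\[
C\big(r^{-1/2}\|Z-Z'\|_{(r)}+|s-s'|\big).
\]
This argument uses no independence. Working backwards through the $T$ levels, we find $\vartheta_0$ for which the final estimates differ by at most $\eps$.\hfill$\square$

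\medskip
\noindent{\it Proof of Theorem \ref{refine}.}
Fix a small $\eps$ with $1/\eps$ an integer, and let $b$ be a point of $\eps\mathbb Z$ nearest to $b_0$. Since $|\tilde b-b_0|\le C$ w.h.p., this deterministic $b$ equals $\lfloor\tilde b\rfloor+p$ for one of finitely many $p$.

Take the parameters of Proposition \ref{cross}, and apply Proposition \ref{forget} with $C_1\vartheta\le\vartheta_0$. Conditionally on $\Xin^i$, Proposition \ref{cross} applies with $X^\circ=\Xin^i$. A union bound over the finitely many $i$ shows that w.h.p.\ some candidate has squared error at most $v/(\delta'-1)+C_2\eps$. The final projection does not increase this error, since the ball contains $X_0$.

There are at most $d$ candidates. They lie within distance $2$ of $X_0$, and they and $\tilde b$ are independent of the block $F'$. Up to a term common to all candidates, the selection criterion divided by $|F'|$ has conditional mean $\|X-X_0\|_F^2$. When $|\tilde b-b_0|\le C$, its conditional variance is at most $C/n$. Since $d/n\to0$, Chebyshev's inequality shows that the selected squared error exceeds the best one by $o_P(1)$. As $\eps$ was arbitrary, the theorem follows.\hfill$\square$

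\subsection{Rank-1 Frames versus Full-rank Frames}

The following lower bound covers the normalized rank-1 frame $ca_ka_k^*$ and the full-rank Gaussian frame alike. It combines the tangent-space oracle argument (cf.\ \cite{CP,DG}) with the leverage inequality used by Mourtada \cite{Mou}.

\begin{theorem}\label{lower}
Let $B_1,\dots,B_n\in\mathcal H_d$ be i.i.d.\ with $\mathrm{Var}\ip{B_1}H=\|H\|_F^2$ for all $H$. Suppose that we observe $B_k$ and $\ip{B_k}{X_0}+e_k$, where the $e_k$ are independent $N(0,v)$ variables, independent of the frame, and $v>0$. Let $d\to\infty$ and $n/D\to\delta\in(0,\infty)$. For every $x>0$ with $x(\delta-1)<1$,
\[
\inf_{\widehat X}\ \sup_{X_0\succeq0,\ \rank X_0=r}\mathbb P\big(\|\widehat X-X_0\|_F^2\ge xv\big)\to1 .
\]
\end{theorem}

\noindent{\it Proof.}
Let $P$ project onto the first $r$ coordinates, and let $Q=I_d-P$. The space $\mathcal V=\{H:QHQ=0\}$ has dimension $D$. First consider the linear model with parameter $H\in\mathcal V$ and prior $N(0,(v/\lambda)\mathrm{Id})$, where $\lambda=\eps D$. Let $b_k$ be the projection of $B_k$ onto $\mathcal V$, and let $\Sigma=\sum_kb_k\otimes b_k$. The posterior is Gaussian with covariance $v(\Sigma+\lambda)^{-1}$.

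Centering the $b_k$ changes $\Sigma$ by a matrix of rank at most two, and hence changes $\Tr(\Sigma+\lambda)^{-1}$ by $O(1/\lambda)$. We may therefore estimate this trace for centered $b_k$. Its variance is $O(n/\lambda^2)\to0$ by the Efron--Stein inequality. If $u$ is its mean, the Sherman--Morrison formula and Jensen's inequality give
\[
D-\lambda u=\sum_k\E\ip{b_k}{(\Sigma+\lambda)^{-1}b_k}\le n\,\frac{u+1/\lambda}{1+u+1/\lambda}.
\]
Choose $x'>x$ with $\delta x'/(1+x')<1$. For small $\eps$, the display forces $u\ge x'$ for all large $d$.

The posterior covariance has operator norm at most $v/\lambda$. So the squared distance of $H$ from its posterior mean is $v(u+o_P(1))$. By Anderson's inequality, no ball has more posterior mass than the ball of the same radius around that mean. Thus every estimator has squared error at least $xv$ w.h.p.

To return to rank $r$, write $H$ in blocks and put
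\[
X_0=\ell P+H+\begin{pmatrix}0&0\\0&H_{21}(\ell I_r+H_{11})^{-1}H_{12}\end{pmatrix}.
\]
For fixed $d$, let $\ell\to\infty$. This matrix is PSD of rank $r$ with probability tending to one. After the known contribution of $\ell P$ is subtracted, the joint law of $H$ and the data converges in total variation to that of the linear model. Projecting $\widehat X-\ell P$ onto $\mathcal V$ gives an estimator of $H$ with no larger error.\hfill$\square$

\begin{rem}
For Gaussian noise of variance $\sigma^2$ in \eqref{model}, take $v=\beta\sigma^2/2$. Theorems \ref{main} and \ref{lower} then identify the asymptotic minimax squared error, in probability, as $\beta\sigma^2/(2(\delta-1))$ for $\delta>1$. It is infinite for $\delta\le1$. By conditioning on $\eta$ and the law of large numbers, the same upper bound holds for i.i.d.\ noise from any fixed distribution of variance $\sigma^2$. Neither symmetry, zero mean nor higher moments are needed. In our range of ranks, the advantage of full-rank frames in \eqref{CNbounds} is therefore not intrinsic to the frames.
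\end{rem}

\section{Concluding Remarks}\label{sec4}

For $(\log d)^2\le r\le d$, we have determined the number of Gaussian quadratic measurements needed for efficient recovery of a rank-$r$ matrix, and the optimal error above that number. The threshold is the dimension $D$, and no frame with the same covariance has a smaller minimax error.

The result has several limitations. It concerns a matrix and a noise vector chosen independently of the frame, it keeps $n/D$ bounded, and it uses a known bound on the noise level. We give no rate for the failure probability. The nested folds and the search over programs serve to establish polynomial running time, and we make no claim about practical performance.

Two questions remain open. The first is whether $r\to\infty$ can replace $r\ge(\log d)^2$. Some growth may be needed for algorithms that tolerate noise, since AMP requires about $1.13d$ measurements in real phase retrieval \cite{BKMMZ}. The second is whether the theorem extends to sub-Gaussian vectors, for which the resampling in Proposition \ref{forget} is not available.

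\appendix
\section{Technical Lemmas}\label{appA}

\noindent{\it Proof of Lemma \ref{indep}.}
For a unit vector $u$ and an integer $p\ge2$, the Cauchy--Schwarz inequality gives
\[
\sum_k\E|w_k\,u^*A_ku|^p\le n\nu^2L^{p-2}(Cp)^p .
\]
Bernstein's inequality and a $1/4$-net of the sphere give $n\|M\|\le C(\nu\sqrt{nd}+Ld)$ with probability at least $1-e^{-d}$. This is (a).

For (b), truncate the weights at $L=C\nu\log n\le C\nu\sqrt r$. With probability at least $1-n^{-10}$ no weight changes. Each $\E w_kA_k$ changes by at most $C\nu n^{-10}$ in Frobenius norm. Apply (a) to the truncated weights and Hoeffding's inequality to their squares.\hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{unif}.}
First fix $w\in[-1,1]^n$. We show, uniformly in $w$, that
\begin{equation}\label{sharpnorm}
\E\|M(w)\|\le2c\sqrt d\,\|w\|/n+o(r^{-1/2}).
\end{equation}
We use interpolation with a Stein kernel, as in \cite{NPV}. Put $Y=nM(w)$ and $\Sigma=\sum_kw_k^2a_ka_k^*$. The coordinates of $Y$ are centered Gaussian quadratic forms. Integration by parts gives
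\[
\E\ip Y{\nabla\Phi(Y)}=\E\Tr\big(\nabla^2\Phi(Y)\,\Gamma\big),\qquad \Gamma(H)=\tfrac12(\Sigma H+H\Sigma),
\]
for smooth $\Phi$ with bounded Hessian. The trace here is over $\mathcal H_d$, and $0\preceq\Gamma\preceq\|\Sigma\|\,\mathrm{Id}$. By Lemma \ref{indep}(a), $\|\Sigma\|\le u:=\|w\|^2+Cn/\sqrt r$ outside an event of probability $e^{-d}$.

Take $\Phi(H)=\sqrt n\log\Tr(e^{H/\sqrt n}+e^{-H/\sqrt n})$. It is convex, its Hessian has trace at most $d^2$, and $0\le\Phi(H)-\|H\|\le\sqrt n\log(2d)$. For an independent standard Gaussian element $G$ of $\mathcal H_d$,
\[
\frac{d}{dt}\E\Phi\big(\sqrt t\,Y+\sqrt{(1-t)u}\,G\big)
=\tfrac12\E\Tr\big(\nabla^2\Phi\,(\Gamma-u)\big)\le d^2\,\E(\|\Sigma\|-u)_+\to0 .
\]
Since $\E\|G\|=(2c+o(1))\sqrt d$, this proves \eqref{sharpnorm}.

Let $\mathbf a$ be the matrix with rows $a_k^*$, and fix $\eps',h>0$. By \eqref{sharpnorm} and Markov's inequality, the set of $\mathbf a$ for which
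\[
\|M(w)\|\le2c\sqrt d\,\|w\|/n+\eps'/\sqrt r
\]
has probability bounded below by a positive constant. Let $\mathcal W\subset[-1,1]^n$ be deterministic with $|\mathcal W|\le e^{hn}$. By Gaussian concentration and a union bound, w.h.p.\ for every $w\in\mathcal W$ this set contains some $\mathbf a'$ with $\|\mathbf a-\mathbf a'\|_F\le3\sqrt{hn}$.

Changing $\mathbf a$ to $\mathbf a'$ changes $M(w)$ by at most $n^{-1}(\|\mathbf a\|+\|\mathbf a'\|)\|\mathbf a-\mathbf a'\|_F$ in Frobenius norm. Also $\|\mathbf a\|\le C\sqrt n$ w.h.p. Hence every $w\in\mathcal W$ satisfies
\begin{equation}\label{family}
M(w)=E_1+E_2,\quad \|E_1\|\le2c\sqrt d\,\|w\|/n+\eps'/\sqrt r,\quad \|E_2\|_F\le C(\sqrt h+h).
\end{equation}

Taking $\mathcal W=\{\pm1\}^n$ and using convexity proves the first assertion of (a). If $\|w\|_1\le\theta^2n$, then $w$ is the sum of a vector in $[-\theta,\theta]^n$ and a vector in $[-1,1]^n$ with at most $\theta n$ nonzero entries. The latter is a convex combination of equally sparse sign vectors, and for this family $h\to0$ as $\theta\to0$. This proves the second assertion. For (b), round $w$ towards zero on a fixed fine grid. Apply \eqref{family} to the grid and (a) to the rescaled remainder.\hfill$\square$

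\medskip
\noindent{\it Proof of Lemma \ref{tangent}.}
Write $\ell(H,b)=|I_0|^{-1}\sum_{k\in I_0}|\ip{A_k}H+b|$. By \eqref{ell1}, $\ell$ is $C$-Lipschitz on the pairs with $\rank H\le3r$. Fix $\delta_2\in(1,\delta_1)$, let $r_1=\lceil\eps_1r\rceil$, and put
\[
\mathcal C=\{(H,b):\ \|H\|_F^2+b^2=1,\ \rank(QHQ)\le r_1\}.
\]
The space $\{H:QHQ=0\}$ has dimension $D$. Unit-norm matrices of rank at most $j$ have $t$-nets of size $(C/t)^{(2d+1)j}$ \cite{CP,CN}. So for small $\eps_1$, the set $\mathcal C$ has $t$-nets of size $(C/t)^{\delta_2D}$. Its matrices have rank at most $3r$. We show that $\ell$ is bounded below on $\mathcal C$.

Suppose that $\mathbb P(|\ip{A_1}H+b|\le t)\le Ct^\alpha$ for all $t>0$. Markov's inequality for $\exp(-|I_0|\ell/t)$ then gives
\begin{equation}\label{smallball}
\mathbb P(\ell(H,b)\le t)\le(Ct^\alpha)^{|I_0|}.
\end{equation}
By the Carbery--Wright inequality \cite{CW}, a Gaussian polynomial of degree two with $L_2$ norm one satisfies the hypothesis with $\alpha=1/2$. The unit pairs with $\rank H\le2$ have nets of size $(C/t)^{O(d)}$, and $d=o(n)$. Hence $\ell\ge c_1>0$ on all of them w.h.p.

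Order the eigenvalues of $H$ by decreasing modulus. By the Lipschitz property, there is $c_2>0$ such that $\ell\ge c_1/2$ on the part of $\mathcal C$ where $\sum_{i\ge3}\lambda_i^2\le c_2$.

On the rest of $\mathcal C$, each residue class of $i$ modulo $3$ satisfies $\sum\lambda_i^2\ge c_2/3$. The characteristic function of $\ip{A_1}H$ is therefore bounded in modulus by
\[
\prod_i(1+u^2\lambda_i^2)^{-1/4}\le(1+c_2u^2/3)^{-3/4},
\]
which is integrable. The density is thus bounded, and \eqref{smallball} holds with $\alpha=1$. A net of this part, with mesh a small multiple of $t$, gives failure probability at most $(C/t)^{\delta_2D}(Ct)^{\delta_1D}$. This tends to zero for a small fixed $t$. Hence $\ell\ge c_3>0$ on $\mathcal C$ w.h.p.

For a general $H$, let $H_2$ be $QHQ$ minus its best approximation of rank $r_1$. Then $\|H_2\|_F\le\|QHQ\|_{nu}/\sqrt{r_1}$ and $\|H_2\|_{nu}\le\|QHQ\|_{nu}$. By \eqref{ell1},
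\[
c_3\|H-H_2\|_F\le\ell(H-H_2,b)\le\ell(H,b)+Cr^{-1/2}\|QHQ\|_{nu},
\]
and the lemma follows.\hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{clip}.}
The first two assertions follow from $\|\E wA_1\|_F\le\|w\|_{L_2}$. Put $q=\ip{A_1}\Delta$. Then $m(e,\Delta)-\Delta=\E wA_1$ with $w=[e+q]_L-[e]_L-q$. We have $|w|\le|q|$, and $w=0$ if $|e|+|q|\le L$. Therefore $|w|\le|q|(|e|+|q|)/L$, which gives the last assertion.\hfill$\square$

\section{Proof of the Denoising Lemma}\label{appB}

The rules below depend only on $\bar s$, $\eps$, $\kappa$ and the vague limit $\mu$ of the spectral distribution of $X$. Only countably many instances of (S1) and (S2) are needed. By passing to almost surely convergent subsequences, we may argue for deterministic pairs whose second coordinate converges. We write $s$ for its limit. Replacing the second coordinate by $s$ in the rule changes the estimate by $o(\sqrt r)$ in Frobenius norm. When $\kappa=0$, this uses (S2) and the vanishing property of the rule.

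Put $Y=X+W$ and $g=d^{-1}\Tr R$. Since $WR=(z-X)R-I_d$, condition (S1) reads
\[
\Tr\big(RB(z-s^2g-X)\big)=\Tr B+o(q).
\]
Apply this with $B(\omega-X)^{-1}$ in place of $B$, for rational $\omega$ in the upper half-plane. Letting $\omega$ approach the limit points of $z-s^2g$ gives
\begin{equation}\label{subord}
\Tr(BR)=\Tr\big(B(z-s^2g-X)^{-1}\big)+o(q).
\end{equation}
Note also that $\varphi(s,Y)-X=W-h(s,Y)$.

\subsection{Proportional rank}
Let $\kappa>0$ and $t=s^2$. The measure $\mu$ has mass $m\le1$, and $p:=\mu(\{0\})\ge1-\kappa$. By \eqref{subord}, $g$ converges to the solution of
\[
G_t(z)=G_\mu\big(z-tG_t(z)\big),\qquad G_\mu(\omega)=\int\frac{\mu(dx)}{\omega-x}.
\]
This solution is the Cauchy transform of a measure $\rho_t$, namely $m$ times the free convolution of $\mu/m$ with the semicircle law of variance $mt$ (and $\rho_t=0$ if $m=0$). For $t>0$, $G_t$ extends continuously to $\mathbb R$, satisfies $|G_t|\le t^{-1/2}$, and $\rho_t$ has density $-\pi^{-1}\mathrm{Im}\,G_t$ \cite{Biane}. Put $\xi_t=2\,\mathrm{Re}\,G_t$ on $\mathbb R$.

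By (S1), $d^{-1}\Tr(WR)\to tG_t(z)^2$. Equivalently,
\[
d^{-1}\Tr\big(Wh(Y)\big)\to t\iint h^{[1]}\,d\rho_t\,d\rho_t=t\int h\,\xi_t\,d\rho_t
\]
for $h(x)=(z-x)^{-1}$. Uniform approximation extends this to $h\in C_c^1$. Since $d^{-1}\|W\|_F^2\to t$, we obtain
\begin{equation}\label{risk}
d^{-1}\|W-h(Y)\|_F^2\to\mathcal R(t,h):=t-2t\iint h^{[1]}\,d\rho_t\,d\rho_t+\int h^2\,d\rho_t .
\end{equation}
This also holds at $t=0$. The function $\mathcal R$ is continuous in $t$ and convex in $h$. For $t>0$,
\begin{equation}\label{infrisk}
\inf_h\mathcal R(t,h)=t-t^2\int\xi_t^2\,d\rho_t=t-\frac{4\pi^2}3\,t^2\int\rho_t(x)^3\,dx,
\end{equation}
where the second equality follows from $\mathrm{Im}\int_{\mathbb R}G_t^3=0$. This is the familiar risk of the rotation-invariant estimator; see \cite{MTMKZ}. We claim that
\begin{equation}\label{fisher}
\frac{4\pi^2}3\,t\int\rho_t^3\ge p^2 .
\end{equation}
The argument is a continuum analogue of gap comparison for Dyson Brownian motion \cite{MV}.

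Put $\omega=z-tG_t(z)$. Taking imaginary parts gives $t\int|\omega-x|^{-2}\mu(dx)<1$. Hence $w=tG_\mu'(\omega)$ satisfies $|w|<1$. Differentiating the equation for $G_t$ gives
\[
\mathrm{Re}\,(tG_t')=\mathrm{Re}\,\frac w{1+w}<\frac12,\qquad \partial_tG_t=-G_tG_t' .
\]
On a line $\mathrm{Im}\,z=y>0$, write $G_t=U_t-iV_t$. Then $V_t\ge0$ and $\partial_tV_t=-\partial_x(U_tV_t)$. Thus
\[
\frac d{dt}\int V_t^3\,dx=-2\int V_t^3\,\partial_xU_t\,dx\ge-\frac1t\int V_t^3\,dx ,
\]
so $t\int V_t^3$ is nondecreasing. Poisson smoothing does not increase the $L_3$ norm. For $0<t_0<t$ and $y_0>0$, it follows that
\[
t\int(\pi\rho_t)^3\ge t_0\int V_{t_0}(x+iy_0\sqrt{t_0})^3\,dx
=\int\Big|\mathrm{Im}\,\sqrt{t_0}\,G_{t_0}\big(\sqrt{t_0}(x+iy_0)\big)\Big|^3dx .
\]
As $t_0\to0$, the dilation of $\mu$ by $t_0^{-1/2}$ converges vaguely to the point mass $p$ at zero. The rescaled transform therefore converges to that of $p$ times the semicircle law of variance $p$. For this measure, $\frac{4\pi^2}3\int\rho^3=p^2$. Fatou's lemma, first as $t_0\to0$ and then as $y_0\to0$, proves \eqref{fisher}.

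By \eqref{infrisk} and \eqref{fisher}, $\inf_h\mathcal R(s^2,h)\le\kappa(2-\kappa)s^2$. At $s=0$ this holds with $h=0$. By continuity and compactness, $[0,\bar s]$ has a finite open cover such that on each member a single $h$ attains this bound up to $\kappa\eps/2$. Combine these functions by a smooth partition of unity in $s$, using convexity of $\mathcal R$. Approximating the result in $C^1$ by a rational spline gives the rule. Dividing \eqref{risk} by $\kappa$ finishes this case.

\subsection{Sublinear rank}
Let $\kappa=0$ and $\varphi_*(s,x)=\mathrm{sign}(x)\sqrt{(x^2-4s^2)_+}$. As $|x|\to\infty$, $x-\varphi_*(s,x)\to0$ uniformly for $s\le\bar s$. So there are a rule $\varphi$ and $\eps_0>0$ such that, for $0\le s\le\bar s$, we have $|\varphi-\varphi_*|^2\le\eps$ everywhere and $\varphi(s,x)=0$ for $|x|\le2s+4\eps_0$. We now omit the argument $s$.

First we reduce to bounded $X$. Let $X_M=[X]_M$. Since $h$ is Lipschitz and compactly supported,
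\[
|h(x)-h(y)|\le C\,\big|(i-x)^{-1}-(i-y)^{-1}\big| .
\]
Comparing entries between the two eigenbases gives $\|h(X+W)-h(X_M+W)\|_F\le C\|R-R_M\|_F$, where $R,R_M$ are the resolvents at $z=i$. Moreover,
\[
R-R_M=(I_d+RW)\big((i-X)^{-1}-(i-X_M)^{-1}\big)(I_d+WR_M)
\]
has Frobenius norm at most $C\sqrt r/M$. The rule does not depend on $M$, so it suffices to treat $\|X\|\le M$ and then let $M\to\infty$.

Let $\lambda_1,\dots,\lambda_r$ include all nonzero eigenvalues of $X$. Since $r=o(d)$, the normalized trace of the resolvent of $W+uX$ converges to the semicircle transform $G$, for each $u\in[0,1]$. Put $\omega(z)=z-s^2G(z)$, so that $z=\omega+s^2/\omega$. The function $(\omega(z)-\lambda)^{-1}$ is the Cauchy transform of a probability measure $\nu_\lambda$. Outside $[-2s,2s]$, this measure vanishes if $|\lambda|\le s$. Otherwise it consists there of an atom of mass $1-s^2/\lambda^2$ at $y(\lambda)=\lambda+s^2/\lambda$.

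Apply \eqref{subord} to $W+uX$ with $B=X$ and $q=r$. By uniform approximation, every continuous $f$ satisfies
\begin{equation}\label{spike}
\Tr\big(Xf(W+uX)\big)=\sum_i\lambda_i\int f\,d\nu_{u\lambda_i}+o(r).
\end{equation}
This holds first for rational $u$, and then uniformly on $[0,1]$ by equicontinuity. Since $\varphi_*(y(\lambda))=\lambda-s^2/\lambda$ for $|\lambda|>s$,
\[
\Tr\big(X\varphi(Y)\big)=\sum_{|\lambda_i|>s}(\varphi\varphi_*)(y(\lambda_i))+o(r).
\]
By (S2), $\Tr\varphi^2(W)=o(r)$. Using \eqref{spike} with $f=(\varphi^2)'$ and $\frac{d}{du}y(u\lambda)=\lambda(1-s^2/(u\lambda)^2)$, we get
\[
\Tr\varphi^2(Y)=\Tr\varphi^2(W)+\int_0^1\Tr\big(X(\varphi^2)'(W+uX)\big)\,du
=\sum_{|\lambda_i|>s}\varphi^2(y(\lambda_i))+o(r).
\]
Combining these identities yields
\[
\|\varphi(Y)-X\|_F^2=\sum_{|\lambda_i|\le s}\lambda_i^2
+\sum_{|\lambda_i|>s}\Big(2s^2-\frac{s^4}{\lambda_i^2}+(\varphi-\varphi_*)^2(y(\lambda_i))\Big)+o(r).
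\]
The right side is at most $(2s^2+\eps)r+o(r)$, which proves Lemma \ref{denoise}.\hfill$\square$

\end{document}
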